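# Which Regular Graphons Can a Graph Neural Network Sort?

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable Implicit Graphon Learning (SIGL) estimates a graphon by sorting each observed graph with a graph neural network (GNN) and fitting one function to the sorted adjacency matrices. The GNN is meant to help when all nodes have the same expected degree, yet in this case its output converges to a constant. We show that the node order is decided by Gaussian fluctuations around that constant, and we compute the graphon that SIGL fits in the limit. For a fixed nondegenerate network of any depth and width, this limit is correct exactly when two conditions hold. The network must cancel the edge noise, and the spectral embedding of the graphon must be a symmetric distribution on a line, a regular polygon, a regular simplex or a cross-polytope, in some cases with its center added. For block models, we also determine when optimizing over such networks can make the error arbitrarily small. This never happens for a model without symmetries.

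## 1 INTRODUCTION

Many datasets consist of graphs that have similar structure but no nodes in common. A graphon is a natural model for such data, since it generates graphs of every size. To estimate it by pooling adjacency matrices, one must first put the nodes of all graphs in a common order.

The classical choice is to sort by degree. This fails on *regular* graphons, in which all nodes have the same expected degree. SIGL (Azizpour et al., 2025) instead feeds Gaussian noise to a GNN and sorts by the scalar output. In experiments, it recovers balanced two-block models, which are regular. Its consistency bound takes the ordering error of the GNN as a parameter, and does not say when that error is small.

The experimental success needs an explanation, because on a regular graphon the output of a fixed GNN converges to a constant. The explanation is that sorting ignores scale. On a graph with $n$ nodes, the outputs differ by amounts of order $n^{-1/2}$, and these differences carry information about the graphon. However, they are random and independent from one graph to the next. In this work, we ask *which regular graphons survive being sorted in this way and then pooled*.

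Our contributions are the following.

1) We prove a central limit theorem for the node outputs and identify the graphon that SIGL fits. The network affects this limit only through one polynomial (Proposition 1).

2) We classify the regular graphons on which a nondegenerate network is consistent. There are four families, all arising from finite reflection groups. No smoothness or rank condition is imposed on the graphon (Theorem 1).

3) We characterize the regular block models on which the error can be made arbitrarily small by the choice of such a network (Theorem 2).

4) We give graphons on which every such network does almost as badly as a constant estimate (Section 4).

**Related works.** Degree sorting is consistent when the degree function is strictly monotone (Chan and Airoldi, 2014; Sogan and Rebafka, 2026). For GNNs on large random graphs, Keriven et al. (2020) and Adam-Day et al. (2024) prove laws of large numbers. Keriven et al. (2021) note that the limit is constant on regular graphons, and Magner et al. (2019) prove related limitations. These results do not determine the *order* of the outputs. Random features give universality at a fixed graph size (Abboud et al., 2021). Nerem et al. (2026) show that, for Lipschitz networks, this fails across sizes. Their results concern graph-level outputs, rather than node ranks.

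Repeatedly averaging random values is a known way to reveal communities in a single graph (Lin and Cohen, 2010; Becchetti et al., 2017). The same mechanism underlies Proposition 1. Our question is whether independent runs on different graphs agree.

On the geometric side, the single-orbit case of Lemma 4 is due to Maxwell (1997). We prove the lemma with the numbers game of Mozes (1990). The passage from a convex fundamental cone to a reflection group is familiar from group majorization (Niezgoda, 1998).

## 2 BACKGROUND

**Regular graphons.** A graph is drawn from a graphon $\omega$ by sampling independent uniform latent variables $\eta_1,\dots,\eta_n\in[0,1]$ and joining each pair $u<v$ independently with probability $\omega(\eta_u,\eta_v)$. The diagonal of the adjacency matrix $A$ may be all zero or all one.

Throughout, $\omega$ is nonconstant and $\int\omega(x,y)\,dy=d>0$ for almost every $x$. We also assume $\omega<1$ almost everywhere, so that the *edge noise*
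$$s(x)^2=d^{-2}\int\omega(x,y)\big(1-\omega(x,y)\big)\,dy$$
is positive almost everywhere.

Let $P$ be the integral operator with kernel $\omega/d$. Since $P1=1$,
$$\omega(x,y)=d+d\sum_i\lambda_i\phi_i(x)\phi_i(y),$$
where $\lambda_i\neq0$ and the $\phi_i$ are orthonormal with mean zero. The *spectral embedding* is $\Phi(x)=(\phi_i(x))_i$. We call $\Phi(x)$ the *type* of $x$.

**Distance.** Unmarked norms of functions are $L^2$ norms. The Gromov–Wasserstein distance is
$$\mathrm{GW}(\omega,\omega')^2=\inf_\pi\iint\big(\omega(x,y)-\omega'(x',y')\big)^2\,d\pi(x,x')\,d\pi(y,y'),$$
where $\pi$ ranges over couplings of two uniform variables.

**GNN.** Let $D$ be the degree matrix. We allow mean aggregation, $S=D^{-1}A$, and the aggregation $S=D^{-1/2}AD^{-1/2}$ of Kipf and Welling (2017). Set $\kappa=0$ in the first case and $\kappa=1$ in the second. Given independent features $X_v\sim\mathcal N(0,I_p)$, the network computes
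$$z^{(1)}_v=F_1\big((SX)_v\big),\qquad z_v^{(\ell)}=F_\ell\big((Sz^{(\ell-1)})_v,\;z_v^{(\ell-1)}\big),\quad 2\le\ell\le L.\tag{1}$$
The maps $F_\ell$ are measurable, the widths are arbitrary, and $z_v^{(L)}$ is a scalar. As in a graph convolutional network, raw features enter only through aggregation. The network is held fixed as $n$ grows, as when a trained sorter is applied to larger graphs.

**SIGL.** Each of $M$ independent graphs receives its own features and is sorted by $z^{(L)}$, with ties broken by index. We sort increasingly, which loses no generality. Average pooling with window $h$ turns each sorted matrix into a $k\times k$ histogram $\hat H$, where $k=\lfloor n/h\rfloor$. An implicit neural representation (INR) $f$ is then fitted by minimizing
$$\mathcal L(f)=\frac1{Mk^2}\sum_{\hat H}\sum_{i,j=1}^k\big(\hat H(i,j)-f(i/k,j/k)\big)^2.$$

## 3 SORTING REGULAR GRAPHONS WITH A GNN

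Section 3.1 identifies the limit of SIGL. Section 3.2 determines when this limit is correct, and Section 3.3 optimizes it over networks. Proofs are in Appendix A.

### 3.1 The graphon that SIGL fits

**Problem 1.** *For which regular graphons $\omega$ and networks (1) does SIGL recover $\omega$ as the number and the size of the graphs grow?*

We describe the limit in three steps.

**Step 1: Linearizing the network.** Define the *base point* by $c_1=F_1(0)$ and $c_\ell=F_\ell(c_{\ell-1},c_{\ell-1})$. Suppose each $F_\ell$ is differentiable at the input just displayed. Let $J_\ell$ and $B_\ell$ be its Jacobians in the first and second arguments. Define matrix polynomials with $1+p$ columns by
$$Q_1(\lambda)=[\,0\;\;J_1\,],\qquad Q_\ell(\lambda)=(\lambda J_\ell+B_\ell)Q_{\ell-1}(\lambda)+\tfrac\kappa2(1-\lambda)\,[\,J_\ell c_{\ell-1}\;\;0\,].\tag{2}$$
The first column tracks degree fluctuations, and the others track the features. Write $Q_L=(q_0,\dots,q_p)$. The *response* of the network is
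$$r(\lambda)=\sum_{j=0}^p q_j(\lambda)^2.$$
We call the network *nondegenerate* for $\omega$ if it is differentiable in this sense and $r(\lambda_i)>0$ for all $i$.

This is the generic situation. Consider layers $\mathrm{ReLU}(U_\ell y+V_\ell z+b_\ell)$, with or without the skip terms $V_\ell$, followed by a linear readout. For almost all biases, no preactivation vanishes at the base point. Fix an activation pattern with at least one active unit per layer. Then $q_1(\lambda_i)$ is a nonzero polynomial in the weights, so it vanishes only on a null set. There are finitely many patterns and countably many eigenvalues. Hence almost every such network is either nondegenerate or has a layer that is entirely switched off.

**Step 2: Sorting by a Gaussian field.** Let $\theta_i$ and $N$ be standard Gaussians and let $\eta$ be uniform, all independent. Set
$$g=\sum_i\lambda_i\sqrt{r(\lambda_i)}\,\theta_i\phi_i,\qquad Y=g(\eta)+\sqrt{r(0)}\,s(\eta)N.\tag{3}$$
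The field $g$ is drawn once per graph, and $Y$ is the score of a random node.

Given $g$, let $R\in[0,1]$ be the quantile rank of $Y$, with ties broken by an independent uniform variable. Thus $R$ is uniform and $Y$ is a nondecreasing function of $R$. Define
$$K_gf(t)=\mathbb E[f(\eta)\mid g,\,R=t],\qquad \omega^g(t,t')=d+d\sum_i\lambda_i\,K_g\phi_i(t)\,K_g\phi_i(t').$$
The value $\omega^g(t,t')$ is the edge probability between ranks $t$ and $t'$.

**Step 3: Pooling.** Different graphs have independent fields, so pooling produces
$$\bar\omega=\mathbb E\,\omega^g.$$

**Proposition 1 (Limit of SIGL).** *Fix a nondegenerate network.*

*(a) The empirical distribution of the pairs $\big(\eta_v,\sqrt n\,(z_v^{(L)}-c_L)\big)$ converges in distribution to the conditional law of $(\eta,Y+Z)$ given $(g,Z)$. Here $Z$ is an independent Gaussian shift, possibly zero.*

*(b) Let $n,M\to\infty$ and $h/n\to0$. For every compact set $\mathcal F\subset C([0,1]^2)$,*
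$$\sup_{f\in\mathcal F}\Big|\mathcal L(f)-\mathcal L(0)-\big(\|f-\bar\omega\|^2-\|\bar\omega\|^2\big)\Big|\to0\quad\text{in probability.}$$

INRs with a fixed architecture, continuous activations and weights in a compact set form such a class. They are therefore fitted to $\bar\omega$, however expressive they are. We define the asymptotic error of the network as
$$\mathrm{err}=\mathrm{GW}(\bar\omega,\omega),$$
and call the network *consistent* if $\mathrm{err}=0$.

### 3.2 Asymptotic consistency

**Theorem 1 (Classification).** *A nondegenerate network is consistent if and only if $r(0)=0$ and*
$$\omega(x,y)=d+\beta\,\langle\varphi(x),\varphi(y)\rangle\quad\text{a.e.}$$
*for some $\beta\ne0$ and some $\varphi:[0,1]\to\mathbb R^m$ whose law appears in Table 1.*

**Table 1: The recoverable regular graphons.** Polytopes are centered at the origin. For even polygons and for cross-polytopes, an atom at the origin may be added. It is a block joined to every node with probability $d$.

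| Law of $\varphi(\eta)$ | Graphon |
|---|---|
| Any symmetric law on $\mathbb R$ | $d+\beta\varphi(x)\varphi(y)$ |
| Uniform on the vertices of a regular $k$-gon | $k$ equal blocks, with $\omega_{ab}=d+\beta\cos\frac{2\pi(a-b)}k$ |
| Uniform on the vertices of a regular simplex | Equal blocks, with one probability within blocks and another between them |
| Uniform on $\{\pm e_1,\dots,\pm e_m\}$ | $m$ pairs of equal blocks, with $d+\beta$ within a block, $d-\beta$ between partners, and $d$ otherwise |

Consistency requires all independently sorted graphs to give the same graphon. The proof shows that this forces a single eigenvalue $\lambda_i$. It also forces the difference of any two types to be normal to a mirror symmetry of the embedding.

For mean aggregation without skip terms, (2) gives $r(\lambda)=C\lambda^{2L-2}$. With $L\geq2$, the condition $r(0)=0$ is then automatic, and $\bar\omega$ is the same for all nondegenerate weights. In this case, *every nondegenerate network, trained or not, recovers the graphons in Table 1 and no other regular graphon satisfying our assumptions.* The two-block models tested by Azizpour et al. (2025), their graphons 12 and 13, are in the table.

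For $\kappa=1$ without skip terms, $r(0)=(J_Lc_{L-1})^2/4$ when $L\ge 2$. Consistency then imposes one scalar equation on the weights.

### 3.3 Optimizing over networks

A sequence of networks may have vanishing error even though none is consistent. It can sort coarsely with one eigenspace and break near-ties with another. For block models, we determine exactly how far this goes.

Suppose $\omega$ has finitely many types, which we call blocks. An *automorphism* is a permutation of the blocks that preserves their masses and connection probabilities.

Split the distinct values among the $\lambda_i$ into ordered nonempty groups, and let $H_1,\dots,H_T$ be the corresponding spans of eigenfunctions. Let $\mathcal P_j$ be the partition in which two blocks share a cell if every function in $H_1+\dots+H_{j-1}$ agrees on them. Set
$$D_j=\{f-\mathbb E[f\mid\mathcal P_j]:f\in H_j\}.$$
We call $\omega$ a *reflection tower* if some grouping has the following property.

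> Whenever blocks $a,b$ share a cell of $\mathcal P_j$ and are separated by $H_j$, some automorphism maps every cell of $\mathcal P_j$ to itself and acts on $D_j$ as the orthogonal reflection in the hyperplane $\{f:f(a)=f(b)\}$.

This is a finite condition. By Lemma 4, every cell that splits does so in one of the shapes of Table 1.

**Theorem 2 (Best achievable error).** *For a regular block model, the infimum of $\mathrm{err}$ over all nondegenerate networks, of all depths and widths, is zero if and only if the model is a reflection tower.*

*In particular, if the model has no automorphism other than the identity, then $\mathrm{err}\ge c(\omega)>0$ for every nondegenerate network.*

The last statement covers every regular block model whose blocks have distinct masses.

## 4 EXAMPLES

**Two unequal communities.** Let $\omega=d+\beta f\otimes f$, where $f$ has mean zero and is constant on $[0,\alpha]$ and on $(\alpha,1]$, with $\alpha<1/2$. If $r(0)=0$, each graph is clustered correctly, but the small community comes first or last with equal probability. With $\check f(t)=f(1-t)$,
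$$\bar\omega=d+\tfrac\beta2\big(f\otimes f+\check f\otimes\check f\big).$$
SIGL therefore fits three communities, of masses $\alpha$, $1-2\alpha$ and $\alpha$.

This example also shows that differentiability cannot be dropped. The score $|(S^2X)_v|$, with $p=1$, has a kink at the base point. By Proposition 1(a) applied to $S^2X$, its rescaled limit is a positive random multiple of $|f(\eta_v)|$. The small community now always comes last, and the proof of Proposition 1(b) shows that pooling is consistent.

**Circles and spheres.** Let $\omega=d+\beta\langle\varphi(x),\varphi(y)\rangle$, with $\varphi(\eta)$ uniform on the unit sphere of $\mathbb R^m$ and $m\ge2$. The noise $s$ is constant, and $g$ is a multiple of $\langle\theta,\varphi\rangle$. By rotational symmetry about $\theta$, the vector $K_g\varphi(t)$ is parallel to $\theta$. Only one of the $m$ coordinates survives, so $\|\omega^g-d\|\le\|\omega-d\|/\sqrt m$. For every nondegenerate network,
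$$\mathrm{err}\ge\|\omega-d\|-\|\bar\omega-d\|\ge\big(1-m^{-1/2}\big)\|\omega-d\|.$$
The constant estimate $d$ has error $\|\omega-d\|$, so for large $m$ sorting gains almost nothing.

For $m=2$, the bound applies to the smooth graphon $d+\beta\cos2\pi(x-y)$. Its $k$-block versions in Table 1 are nevertheless recovered exactly, for every $k$.

**Nested communities.** Take equal groups of equal blocks, with one probability within a block, one within a group, and one between groups. Suppose the two resulting eigenvalues are distinct and nonzero. By Theorem 1, no nondegenerate network is consistent. However, swapping two groups and swapping two blocks in a group provide the reflections of a tower. By Theorem 2, the error can be made arbitrarily small.

## 5 CONCLUSION

On a regular graphon, a fixed nondegenerate GNN sorts nodes along a random direction in the spectral embedding. Pooling recovers the graphon only when almost all directions give equivalent orders, and this leads to the four families of Table 1.

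The results are asymptotic and keep the weights fixed. They do not cover networks that are retrained as $n$ grows, or nonregular graphons. They also exclude networks with a direct path from $X_v$ to the output, a kink at the base point, or a response vanishing at an eigenvalue. In particular, the bias-free layer displayed in Appendix A.2 of Azizpour et al. (2025) is not covered as written. The first example suggests a way around the obstruction: center and rescale the hidden states, so that the nonlinearities act on the fluctuations themselves.

# Supplementary Materials

## A Consistency Analysis

### A.1 Definitions

- For node signals, $\|y\|_n^2=n^{-1}\sum_v|y_v|^2$. We write $y\approx y'$ if $\|y-y'\|_n\to0$ in probability.
- $\hat P=A/(nd)$ and $\Omega=\big(\omega(\eta_u,\eta_v)/(nd)\big)_{u,v}$. Both have operator norm at most $1/d$.
- $\epsilon_v=\deg(v)/(nd)-1$.
- $\tilde X_u=(1,X_u)$, with mean $e=(1,0,\dots,0)$.
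- $\xi_v=\sqrt n\,\big((\hat P\tilde X)_v-e\big)$, with coordinates $\xi^0,\dots,\xi^p$. Thus $\xi^0=\sqrt n\,\epsilon$.
- $p_\ell$ is the kernel of $P^\ell$. It is bounded by $1/d$, and its rows integrate to one.
- $\psi_\ell(x,u)=p_\ell(x,\eta_u)\tilde X_u-e$ and $\zeta_v^\ell=n^{-1/2}\sum_u\psi_\ell(\eta_v,u)$.
- $\sigma_a$ is the orthogonal reflection in the hyperplane $a^\perp$.

### A.2 Background

We use three elementary estimates.

- Hoeffding's inequality gives $\|\epsilon\|_\infty=O_P(\sqrt{\log n/n})$. In particular, $S$ is well defined with probability tending to one. Otherwise we set all scores to zero.
- Given $\eta_v$, the summands of $\xi_v$ and $\zeta_v^\ell$ with $u\neq v$ are independent and centered. Hence $\|\xi\|_n$ and $\|\zeta^\ell\|_n$ are $O_P(1)$.
- Given the latent variables, the entries of $\hat P-\Omega$ above the diagonal are independent, centered and $O(1/n)$. Hence $\mathbb E\operatorname{tr}(\hat P-\Omega)^4=O(1/n)$, and $\|\hat P-\Omega\|_{\rm op}\to0$ in probability.

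**Lemma 1 (Linearization).** $\sqrt n\,(z^{(L)}-c_L)\approx\sum_jq_j(\hat P)\xi^j$.

*Proof.* We have $S_{vu}=\hat P_{vu}(1+O(\|\epsilon\|_\infty))$, so $\|S-\hat P\|_F\to0$ in probability. Since $X$ is independent of $A$,
$$\mathbb E\big[\|\sqrt n(S-\hat P)X\|_n^2\mid A\big]=p\|S-\hat P\|_F^2.$$
Thus $\sqrt n\,SX\approx(\xi^1,\dots,\xi^p)$.

For $\kappa=0$, $S\mathbf 1=\mathbf 1$. For $\kappa=1$, expand $(S\mathbf 1)_v=(1+\epsilon_v)^{-1/2}\sum_u\hat P_{vu}(1+\epsilon_u)^{-1/2}$, using $\hat P\mathbf 1=\mathbf 1+\epsilon$. In both cases,
$$S\mathbf 1=\mathbf 1+\tfrac\kappa2(I-\hat P)\epsilon+O(\|\epsilon\|_\infty^2).$$

Given $A$, each $(SX)_v$ is a centered Gaussian vector. With probability tending to one, all their variances are $O(1/n)$, so $\max_v|(SX)_v|\to0$ in probability. The matrix $S$ is nonnegative and its row sums tend to one uniformly. By induction, $\max_v|z_v^{(\ell)}-c_\ell|\to0$ in probability for every $\ell$.

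The Taylor remainder of $F_\ell$ at each node is therefore $o_P(1)$ times the deviation of its input, uniformly over nodes. Put $y^{(\ell)}=\sqrt n(z^{(\ell)}-c_\ell)$. Inductively, $\|y^{(\ell)}\|_n=O_P(1)$, with $y^{(1)}\approx J_1(\xi^1,\dots,\xi^p)$ and
$$y^{(\ell)}\approx J_\ell\Big(\hat Py^{(\ell-1)}+\tfrac\kappa2\big((I-\hat P)\xi^0\big)c_{\ell-1}\Big)+B_\ell y^{(\ell-1)}.$$
The Jacobians act at each node separately, so this is the recursion (2). ∎

**Lemma 2 (Further aggregation removes the edge noise).** *For $\ell\ge1$, $\hat P^\ell\xi\approx\zeta^{\ell+1}$.*

*Proof.* On signals of norm $O_P(1)$, we may replace $\hat P$ by $\Omega$. It therefore suffices to prove that $\Omega(\xi-\zeta^1)\approx0$ and $\Omega\zeta^\ell\approx\zeta^{\ell+1}$.

Coordinate $v$ of the first signal is
$$n^{-3/2}d^{-1}\sum_{w,u}p_1(\eta_v,\eta_w)\big(A_{wu}-\omega(\eta_w,\eta_u)\big)\tilde X_u.$$
Given the latent variables and features, distinct edges contribute independent centered terms. There are only $n$ diagonal terms. The second moment is thus $O(1/n)$.

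For the second claim,
$$(\Omega\zeta^\ell-\zeta^{\ell+1})_v=n^{-3/2}\sum_{w,u}\big[p_1(\eta_v,\eta_w)\psi_\ell(\eta_w,u)-\psi_{\ell+1}(\eta_v,u)\big].$$
When $v,w,u$ are distinct, the summand has mean zero on integrating over $\eta_w$ alone, and also on integrating over $(\eta_u,X_u)$ alone. Two such summands are uncorrelated unless they have the same set $\{w,u\}$. There are $O(n)$ other summands, so the second moment is again $O(1/n)$. ∎

**Lemma 3 (Error and lost norm).** *Let $\mathcal E=\|\omega\|^2-\|\bar\omega\|^2$. Then $\mathcal E/2\le\mathrm{err}\le\sqrt{\mathcal E}$. Moreover,*
$$\mathcal E=\mathbb E\big[\|\omega\|^2-\|\omega^g\|^2\big]+\mathbb E\|\omega^g-\bar\omega\|^2,\tag{A.1}$$
$$\|\omega\|^2-\|\omega^g\|^2\ge d^2\sum_i\lambda_i^2\,\mathbb E\big[\operatorname{Var}(\phi_i(\eta)\mid g,Y)\,\big|\,g\big].\tag{A.2}$$

*Proof.* Equation (A.1) is the variance decomposition.

The operator $K_g$ is a contraction and preserves means. Comparing Hilbert–Schmidt norms gives
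$$\|\omega^g\|^2=d^2+\|\omega^g-d\|^2\le d^2+d^2\sum_i\lambda_i^2\|K_g\phi_i\|^2.$$
Ties are broken independently, so $K_g\phi_i(R)=\mathbb E[\phi_i(\eta)\mid g,Y]$. Subtracting from $\|\omega\|^2=d^2+d^2\sum_i\lambda_i^2$ proves (A.2).

The triangle inequality gives $\mathrm{err}\ge\|\omega\|-\|\bar\omega\|\ge\mathcal E/2$. For the upper bound, use the conditional law of $(\eta,R)$ given $g$ as a coupling. Its squared cost is $\|\omega\|^2-2\langle\omega^g,\bar\omega\rangle+\|\bar\omega\|^2$, which has mean $\mathcal E$. ∎

**Lemma 4 (Sets whose differences define reflections).** *Let $V$ affinely span $\mathbb R^m$, with $m\ge2$. Suppose the reflections $\sigma_{a-b}$, for distinct $a,b\in V$, preserve $V$ and generate a finite group. Then $V\setminus\{0\}$ is a single orbit, and it is the vertex set of a regular polygon, a regular simplex or a regular cross-polytope. The origin can belong to $V$ only for even polygons and cross-polytopes.*

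*Proof.* The unit vectors $(a-b)/|a-b|$ form a root system. We use the following standard facts (Humphreys, 1990, Chapters 1–2).

- There is a basis of simple roots $\alpha_1,\dots,\alpha_m$ in which every root has coefficients of one sign.
- The simple reflections generate the group, and every root is conjugate to a simple root.
- For $i\neq j$, $\langle\alpha_i,\alpha_j\rangle=-\cos(\pi/k_{ij})$ for an integer $k_{ij}\ge2$. The Coxeter diagram joins $i$ and $j$, with label $k_{ij}$, when $k_{ij}\ge3$.
- Every orbit contains a point $v$ whose coordinates $x_i=\langle v,\alpha_i\rangle$ are all nonnegative.

*The diagram is connected.* Otherwise there is a nontrivial orthogonal splitting $U\oplus U'$ with each root in one summand. Any two points of $V$ then agree in one component. Choose $a,b\in V$ with different $U$-components. Every point of $V$ differs from $a$ or $b$ in that component, so it shares their $U'$-component. This contradicts affine spanning.

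*No point of $V$ has two positive coordinates.* If $x_i,x_j>0$ with $i\ne j$, then
$$\sigma_{\alpha_i}v-\sigma_{\alpha_j}v=2x_j\alpha_j-2x_i\alpha_i$$
is a multiple of a root and has coefficients of both signs.

*Shape of an orbit.* Applying $\sigma_{\alpha_i}$, which we call firing $i$, negates $x_i$ and adds $2\cos(\pi/k_{ij})x_i$ to every other $x_j$. Start at the nonnegative point of a nonzero orbit. After scaling and renumbering, $x_1=1$ and all other coordinates vanish.

Suppose we have found a path $1,\dots,j$ with all labels 3, in which $1,\dots,j-1$ have no further neighbors. Suppose also that the current point has $x_j=1$, has $x_{j-1}=-1$ if $j>1$, and has all other coordinates zero. Firing $j$ gives $x_{j-1}=0$ and $x_j=-1$, and makes every new neighbor of $j$ positive. There is therefore at most one new neighbor, $j+1$.

- If there is none, the diagram is $A_m$. The starting point belongs to an end node, so its orbit is a regular simplex.
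- If the new label is 3, the induction continues.
- If the new label is $k\ge4$, put $w=2\cos(\pi/k)$. Firing $j+1$ gives $x_j=w^2-1>0$, so $j+1$ has no further neighbor and $m=j+1$. For $m=2$, the orbit is a regular $k$-gon. For $m\ge3$, fire $j$ again. This gives $x_{j-1}=w^2-1>0$ and $x_{j+1}=w(w^2-2)$, which forces $k=4$. The diagram is $B_m$, and in its standard coordinates the starting point is a multiple of $e_1$. The orbit is a cross-polytope.

*Other orbits.* Points of $V$ with equal norm are exchanged by their reflection, so they lie in one orbit. Let $O$ be a nonzero orbit, and let $b\in V$ have smaller norm than its points. For $a\in O$, the line through $a$ and $b$ meets the sphere containing $O$ again at $\sigma_{a-b}a\in O$. The chords through $b$ therefore pair up all points of $O$.

This is impossible in a simplex, where edges with distinct endpoints do not meet. In a cross-polytope, an edge meets no chord joining two other vertices, so all these chords are diameters. In a polygon, the chords cross pairwise. Each then has equally many vertices on its two sides and is again a diameter. In both cases $b=0$ and $|O|$ is even. ∎

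### A.3 Proof of Proposition 1

**Part (a).** Put $Y_v^n=\sqrt n(z_v^{(L)}-c_L)$, and let $G_j$ be the kernel of $Pq_j(P)$. Lemmas 1 and 2 give $Y^n_v\approx n^{-1/2}\sum_uW_{vu}$, where
$$W_{vu}=\sum_{j=0}^p\Big[G_j(\eta_v,\eta_u)+q_j(0)\frac{A_{vu}-\omega(\eta_v,\eta_u)}d\Big]\tilde X_u^j-q_0(1).$$
By exchangeability, this approximation also holds in probability at each fixed node.

Fix $m$ and condition on $\eta_1,\dots,\eta_m$. The vectors $(W_{vu})_{v\le m}$ with $u>m$ are independent, identically distributed and centered. The coordinates of $\tilde X_u$ are orthonormal, and
$$G_j=q_j(1)+\sum_i\lambda_iq_j(\lambda_i)\,\phi_i\otimes\phi_i.$$
The covariance of $W_{vu}$ and $W_{wu}$ is therefore
$$r(1)-q_0(1)^2+\sum_i\lambda_i^2r(\lambda_i)\phi_i(\eta_v)\phi_i(\eta_w)+\mathbf 1_{v=w}\,r(0)s(\eta_v)^2.$$

By the multivariate central limit theorem, $(\eta_v,Y_v^n)_{v\le m}$ converges in distribution to $m$ copies of $(\eta,Y+Z)$ that are independent given $(g,Z)$. Here $\operatorname{Var}Z=r(1)-q_0(1)^2$. Exchangeability then gives convergence of all joint moments of empirical averages of bounded continuous functions. This proves (a).

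**Part (b).** We first show that, almost surely, each atom of the conditional law of $Y$ carries a single type. If $r(0)>0$, there are no atoms. If $r(0)=0$, nondegeneracy makes $g(x)-g(y)$ a Gaussian of positive variance for almost every pair with $\Phi(x)\ne\Phi(y)$. The claim follows from Fubini's theorem.

Let $R_v$ be the rank of node $v$ divided by $n$, and let $\rho_n$ be the empirical law of $(\eta_v,Y_v^n,R_v)$. These random measures are tight. Under any subsequential limit $\rho$, the first two coordinates are as in (a), the rank is uniform, and the score is a nondecreasing function of the rank.

Off the atoms, the score determines the rank. On each atom, the type is constant. Hence the joint law of type and rank under $\rho$ is the one used to define $K_g$. For continuous $f$, this gives
$$\iint\omega(\eta,\eta')f(R,R')\,d\rho\,d\rho=\langle\omega^g,f\rangle.$$

If $\omega$ is replaced by a continuous function, the expectation of the corresponding integral converges along the subsequence. Such a replacement changes the expectations under $\rho_n$ and $\rho$ by at most $\|f\|_\infty$ times its $L^1$ error, plus $O(1/n)$. This is because the latent variables are independent and uniform. Therefore
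$$\mathbb E\,n^{-2}\sum_{u,v}\omega(\eta_u,\eta_v)f(R_u,R_v)\to\langle\bar\omega,f\rangle.$$

For $f(t,t')=f_1(t)f_2(t')$, replacing $\omega(\eta_u,\eta_v)$ by $A_{uv}$ changes the normalized sum by at most $d\|\hat P-\Omega\|_{\rm op}\|f_1\|_\infty\|f_2\|_\infty$. This tends to zero in mean. Sums of products are dense in $C([0,1]^2)$, so the limit holds with $A_{uv}$ for every continuous $f$.

Pooling with window $h=o(n)$ changes the sum by $o(1)$, by uniform continuity of $f$. Its average over $M$ independent graphs has variance $O(1/M)$. Expanding the square in $\mathcal L$ now gives
$$\mathcal L(f)-\mathcal L(0)\to\|f\|^2-2\langle\bar\omega,f\rangle$$
in probability. Both sides are uniformly Lipschitz in $f$ on bounded subsets of $C([0,1]^2)$. A finite net of $\mathcal F$ makes the convergence uniform. ∎

### A.4 Proof of Theorem 1

**Necessity.** Suppose $\mathrm{err}=0$. By Lemma 3, almost every $g$ has two properties: $\omega^g=\bar\omega$, and the type $\Phi(\eta)$ is a function of $Y$. Call such a field *good*.

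*The noise vanishes.* Suppose $r(0)>0$. Given $g$ and $\eta$, the score $Y$ has an everywhere positive density. The law of $(\eta,Y)$ given $g$ is then equivalent to the product of its marginals. The type can be a function of $Y$ only if it is constant, which we have excluded. Hence $r(0)=0$ and $Y=g(\eta)$.

*There is only one eigenvalue.* Let $H$ be the closed span of the $\phi_i$. For good $g$, we have $K_gf(R)=f(\eta)$ for all $f\in H$. Thus $K_g$ preserves inner products and joint laws on $H$.

It follows that the formula for $\omega^g$ is a spectral decomposition of $\bar\omega$. Hence $K_g$ maps the eigenspace $E_\lambda\subset H$ onto the $\lambda$-eigenspace $\bar E_\lambda$ of the kernel $(\bar\omega-d)/d$. This space is finite dimensional and does not depend on $g$. Also, $K_gg$ is the quantile function of $Y$, so it is nondecreasing.

By nondegeneracy, the law of $g$ has full support in $H$. Given a unit vector $f\in E_\lambda$, choose good fields $g_j\to f$. Along a subsequence, $K_{g_j}f$ converges to a unit vector $f_\lambda\in\bar E_\lambda$. Since $\|K_{g_j}f-K_{g_j}g_j\|\to0$, the function $f_\lambda$ is nondecreasing.

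These functions have mean zero, so for any two eigenvalues,
$$\langle f_\lambda,f_{\lambda'}\rangle=\tfrac12\iint\big(f_\lambda(t)-f_\lambda(t')\big)\big(f_{\lambda'}(t)-f_{\lambda'}(t')\big)\,dt\,dt'.$$
The integrand is nonnegative, and it is positive for $t$ near 1 and $t'$ near 0. Distinct eigenspaces are orthogonal, so $\lambda=\lambda'$.

Consequently, $\omega(x,y)=d+d\lambda\langle\Phi(x),\Phi(y)\rangle$ with $\Phi$ valued in some $\mathbb R^m$. After rescaling, $g=\langle\theta,\Phi\rangle$ for a standard Gaussian vector $\theta$. Let $\mu$ be the law of $\Phi(\eta)$. It is centered with identity covariance, so its support $V$ affinely spans $\mathbb R^m$. Let $\Gamma$ be the compact group of orthogonal maps preserving $\mu$.

*A convex cone meets each orbit exactly once.* Fix a good field $g_0$ and put $\Psi=K_{g_0}\Phi$, which has law $\mu$. Define the closed convex cone
$$C=\{\theta:\ t\mapsto\langle\theta,\Psi(t)\rangle\text{ is a.e. equal to a nondecreasing function}\}.$$
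For good $g=\langle\theta,\Phi\rangle$, the coordinates of $K_g\Phi$ and of $\Psi$ are two orthonormal bases of $\bar E_\lambda$ with the same joint law. Hence $K_g\Phi=\gamma\Psi$ for some $\gamma\in\Gamma$. Since $K_gg$ is nondecreasing, $\gamma^{-1}\theta\in C$.

Good fields are dense and $\Gamma$ is compact, so every $\Gamma$-orbit meets $C$. Two points of one orbit in $C$ give nondecreasing functions with the same law. These functions coincide, and so do the two points.

*The group is finite.* Otherwise $\Gamma$ is a compact Lie group of positive dimension and contains a circle subgroup $\{\gamma_t\}$. For a good field, $a\mapsto\langle\theta,a\rangle$ is injective on a Borel set $B$ with $\mu(B)=1$. By invariance and Fubini's theorem, $\mu$-almost every $a$ satisfies $\gamma_ta\in B$ for almost every $t$. Since $V$ spans, we can choose such a point $a$ that is not fixed by the circle.

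On one least period of $t\mapsto\gamma_ta$, the smooth function $\chi(t)=\langle\theta,\gamma_ta\rangle$ is injective outside a null set $B'$. In particular, it is nonconstant. By periodicity, it takes every value strictly between its minimum and maximum at least twice. All these values must then lie in $\chi(B')$, which is a null set. This is a contradiction.

*Every difference of types defines a reflection.* The pair $(\Psi(t),\Psi(t'))$ has law $\mu\otimes\mu$. For almost every $t>t'$, the vector $\Psi(t)-\Psi(t')$ has nonnegative inner product with all of $C$, as one sees from a countable dense subset of $C$. Passing to the support, for distinct $a,b\in V$ the cone $C$ lies on one side of $\Pi=(a-b)^\perp$. Since $V$ is invariant, the same holds for every cone $\gamma C$.

These finitely many closed cones cover $\mathbb R^m$. Approaching a point $\theta\in\Pi$ from both sides shows that $\theta\in\gamma C\cap\gamma'C$ for some $\gamma\ne\gamma'$. Each orbit meets $C$ once, so $\gamma^{-1}\theta=\gamma'^{-1}\theta$.

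Thus $\Pi$ is covered by the fixed spaces of finitely many nonidentity elements of $\Gamma$. A real vector space is not a finite union of proper subspaces, so one of these elements fixes all of $\Pi$. That element is $\sigma_{a-b}$.

For $m=1$, this says that $\mu$ is symmetric. For $m\ge2$, Lemma 4 identifies $V$, and invariance gives equal masses to its nonzero points. This is Table 1.

**Sufficiency.** Let $r(0)=0$ and let the law $\mu$ of $\varphi(\eta)$ appear in Table 1. It is centered and isotropic. Hence, up to scale, $g=\langle\theta,\varphi\rangle$ with $\theta$ standard Gaussian.

In each case, the reflections $\sigma_{a-b}$ for distinct support points preserve $\mu$. They generate $\{\pm1\}$, a dihedral group, the symmetric group of the simplex, or the group of signed permutations.

Almost surely, $\theta$ lies in an open chamber of the finite arrangement of hyperplanes $(a-b)^\perp$. Then $Y$ determines the type, so $\|\omega^g\|=\|\omega\|$. The order of the types, and hence $\omega^g$, depends only on the chamber. Applying an orthogonal symmetry of $\mu$ to $\theta$ leaves $\omega^g$ unchanged. A finite reflection group is transitive on its chambers, so $\omega^g$ is almost surely the same graphon. Both terms of (A.1) vanish. ∎

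### A.5 Proof of Theorem 2

For an order $\tau$ of the blocks, let $\omega^\tau$ be the graphon obtained by laying them out on $[0,1]$ in that order. Distinct blocks have distinct rows, so $\omega^\tau=\omega^{\tau'}$ exactly when an automorphism carries $\tau$ to $\tau'$.

Given a grouping $H_1,\dots,H_T$, draw independent Gaussian functions $g_j$ with full support in $H_j$. Order the blocks lexicographically by $(g_1,\dots,g_T)$. Let $\mathcal O$ be the set of orders that have positive probability. It does not depend on the covariances. We show that each of the two conditions in the theorem is equivalent to the following:

$$\text{for some grouping, any two orders in }\mathcal O\text{ differ by an automorphism.}\tag{A.3}$$

**(A.3) implies that the infimum is zero.** Choose a polynomial $q(\lambda)=\sum_\ell a_\ell\lambda^\ell$ with $q(0)=0$ and $q=\varepsilon^j$ on the $j$-th group of eigenvalues. A linear network with two channels has response $q^2$. It starts from $(SX,0)$, applies $(y,y')\mapsto(Sy,\;y'+a_\ell Sy)$ for $\ell=1,\dots,\deg q$, and outputs $y'$.

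This network is nondegenerate, and $\omega^g=\omega^{\tau(g)}$, where $\tau(g)$ orders the blocks by $g$. As $\varepsilon\to0$, the probability that $\tau(g)\in\mathcal O$ tends to one. By (A.3) and (A.1), $\mathcal E\to0$.

**A zero infimum implies (A.3).** Take nondegenerate networks with $\mathrm{err}\to0$, so that $\mathcal E\to0$. For distinct blocks, let $\delta_{ab}^2=\operatorname{Var}(g(a)-g(b))>0$. We claim that $r(0)/\delta_{ab}^2\to0$.

Otherwise $r(0)\ge c\,\delta_{ab}^2$ along a subsequence, for some $c>0$. With probability at least $1/2$, we then have $|g(a)-g(b)|\le\sqrt{r(0)/c}$. The conditional densities of $Y$ on these two blocks are Gaussian, with standard deviations $\sqrt{r(0)}\,s(a)$ and $\sqrt{r(0)}\,s(b)$. On this event, the integral of their minimum is bounded away from zero. Some $\phi_i$ separates $a$ from $b$, so the right side of (A.2) is also bounded away from zero. This contradicts $\mathcal E\to0$.

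The noise is thus negligible compared with every gap $|g(a)-g(b)|$. With probability tending to one, $R$ falls in the interval that $\tau(g)$ assigns to the block of $\eta$. Hence $\|\omega^g-\omega^{\tau(g)}\|\to0$ in probability. By (A.1), the variance of $\omega^{\tau(g)}$ tends to zero.

Pass to a subsequence on which all ratios $r(\lambda_i)/r(\lambda_{i'})$ converge in $[0,\infty]$. Group together the eigenvalues whose limiting ratio is finite and positive, and order the groups by decreasing response. The law of $\tau(g)$ converges to a lexicographic law for this grouping. Under that law, $\omega^\tau$ has variance zero, which is (A.3).

**(A.3) is equivalent to being a reflection tower.** Fix a grouping. Let $\mathcal A_j$ be the arrangement of hyperplanes $\{f\in D_j:f(a)=f(b)\}$, where $a,b$ share a cell of $\mathcal P_j$ and are separated by $H_j$. Each pair of blocks is ordered at the first level that separates it. Therefore, the orders in $\mathcal O$ correspond bijectively to choices of one chamber from each $\mathcal A_j$.

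Automorphisms preserve every $H_j$, so they act orthogonally on $D_j$ and permute its chambers. Let $\Gamma_j$ consist of those that map each cell of $\mathcal P_j$ to itself. Its elements fix the chambers at all earlier levels.

If two orders share their first $j-1$ chambers, they list the cells of $\mathcal P_j$ in the same sequence. Any automorphism between them then lies in $\Gamma_j$. Consequently, (A.3) for this grouping implies that each $\Gamma_j$ is transitive on the chambers of $\mathcal A_j$. The converse follows by matching the chambers one level at a time.

It remains to show that $\Gamma_j$ is transitive exactly when it induces the reflections in all hyperplanes of $\mathcal A_j$. If it induces them, it exchanges any two adjacent chambers and is therefore transitive.

Conversely, assume transitivity. Given a hyperplane $\Pi\in\mathcal A_j$, choose chambers $C,C'$ sharing a facet in $\Pi$, and choose $\gamma\in\Gamma_j$ with $\gamma C'=C$. For $f$ in this facet, both $f$ and $\gamma f$ lie in the closure of $C$. On each cell of $\mathcal P_j$, they are constant on the classes not separated by $H_j$, and nondecreasing in the order that $C$ assigns to those classes. They also have the same distribution on the cell. Hence $\gamma f=f$.

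The facet spans $\Pi$, so $\gamma$ fixes $\Pi$ pointwise. Since it moves $C'$, it acts on $D_j$ as the reflection in $\Pi$. This proves the equivalence.

Finally, $H_1$ always separates some pair of blocks. Every reflection tower therefore has a nonidentity automorphism, which gives the last assertion of the theorem. ∎
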